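# The Minimax Regret of Prototype Learning under Modality Quantity and Quality Imbalance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors in Internet of Things (IoT) systems fail and degrade, so their data streams may contain few complete samples. A common remedy in multimodal online federated learning (MMO-FL) is to accumulate one prototype for each class and modality. We determine how fast the accuracy that such prototypes can guarantee, under arbitrary dependence between modalities, can be learned. Consider $C$ classes, $C^\beta$ modalities with embeddings in a simplex with $Q$ vertices, and $T$ rounds during which each modality is recorded about $C^\alpha$ times. Fix $Q$, put $\alpha^*=\min\{1+\beta,Q\}$, and let $C\to\infty$. For non-integer $\alpha<\alpha^*$, the minimax regret follows the staircase $(1/\max\{1,\lfloor\alpha\rfloor\}+o(1))T$. For $\alpha>\alpha^*$, it is $TC^{-(\alpha-\alpha^*)/2+o(1)}$. The upper bounds hold for adversarial streams and use only cumulative prototypes, even if no two modalities are ever recorded together. The lower bounds hold for i.i.d. streams and every learner, even one that receives complete samples. We also show that $\Theta(C^{\lceil1/\epsilon\rceil})$ modalities are sufficient, and in the worst case necessary, to retain the guarantee up to $\epsilon$.

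***Index terms:*** Federated Learning, Multimodal Learning, Online Learning, Prototype Learning, Modality Imbalance.

## I. Introduction

IoT devices observe their environment through many sensors, and they produce data continuously while storing little of it. MMO-FL [1], [2] trains a shared classifier on these streams without centralizing the raw data. Wang et al. [1] identify two obstacles. Under **quantity imbalance**, only some modalities of a sample are recorded. Under **quality imbalance**, the recorded modalities may be degraded. Each obstacle contributes a term linear in the horizon to their regret bound.

Their remedy is the *cumulative global prototype*, a running mean of the embeddings of one class in one modality. An incomplete sample can update it, and clients can combine it by addition. Their theorems, however, concern training without this remedy. They leave open what prototypes can guarantee and how much data the guarantee requires.

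Prototypes contain no information about how modalities vary together within a class. The most they can promise is therefore the accuracy of the best classifier against the least favorable dependence. We measure regret against this accuracy, evaluated in hindsight at the prototypes of the whole stream. The contributions are as follows.

1. We determine the minimax regret. Let $\rho T$ be the expected number of recordings of each modality. Below the threshold $\rho T\approx\min\{MC,C^Q\}$, where $M$ is the number of modalities, the regret per round takes the successive values $1,\frac12,\frac13,\ldots$. Above it, the regret is $\sqrt{T\min\{MC,C^Q\}/\rho}$ up to a factor $C^{o(1)}$.
2. We attain these rates with an algorithm whose only state is the cumulative prototype collection. Its analysis rests on a lossless compression lemma, which bounds the total weight of an optimal classifier independently of $M$.
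3. We prove matching lower bounds for all learners through a Behrend-type construction. To the stated precision, the minimax regret is the same whether modalities are always or never recorded together.
4. We determine how many modalities are needed to retain the guarantee. This extends to many classes the known fact that one source suffices for a binary decision [14].

Section II discusses earlier work. Sections III and IV give the model and workflow. Section V states the results, Section VI presents the algorithm, Section VII gives examples, and Section VIII concludes. The appendices contain the proofs.

## II. Related Work

### A. Multimodal Online Federated Learning

FedProto [3] uses class prototypes as the messages of federated learning. Prototypes replace missing modalities in [2], address both forms of imbalance in [1], and align partially unpaired modalities in [4]. The bounds in [1], [2] compare a convex loss with that of the best fixed model. Our loss and benchmark are different. Section VII shows that the accuracy of the best fixed classifier is unattainable when modalities are never recorded together.

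### B. Learning with Missing Features

Bullins, Hazan and Koren [5] prove precision limits when few attributes of each example are visible. Positive results use a Gaussian model with known covariance [6], or observations of several features together [7], [8]. Kou, Wang and Meka [8] also show that label–feature correlations suffice for margin halfspaces when complete unlabeled samples are available. Our upper bound needs none of these resources.

### C. Classification from Marginals

Minimax classification under marginal or moment constraints is developed in [9]–[13]. The duality in Lemma 1(ii) belongs to that literature, and we prove the form we need. The estimation bounds in [13] depend on the norm of the optimal coefficient vector. De Oliveira, Ishii and Lin [14] study known information sources with unknown correlation and decompose the decision problem across sources. For two states and two actions, they show that the best single source is optimal. We are not aware of an earlier determination of the minimax learning rate for this benchmark.

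Our analysis uses entropic regularization [15] and importance weighting [16]. The compression lemma resembles the charging of hyperedges to small vertex sets in hypergraph sparsification [17]. The lower bound adapts the geometric idea behind the constructions of Behrend [18], Ruzsa and Szemerédi [19], Alon, Moitra and Sudakov [20], and Gowers and Janzer [21].

## III. System Model

Table I lists the main notation.

**Table I. Key Notations**

| Symbol | Meaning |
|---|---|
| $C,M,T$ | Numbers of classes, modalities and rounds |
| $Q$ | Number of vertices of the embedding simplex |
| $\rho$ | Probability that a modality is recorded |
| $h$ | Head, a randomized classifier |
| $\mathcal V$ | Prototype collection |
| $\mathrm{Acc}(\mathcal V)$ | Accuracy guaranteed by $\mathcal V$ |
| $(b,\psi)$, $r$ | Certificate and its order |

A server coordinates any number of clients. Write $[n]=\{1,\dots,n\}$, and let $C,Q\ge2$. A sample consists of a label $y\in[C]$ and embeddings $z=(z^1,\dots,z^M)$. Each $z^m$ lies in the probability simplex $\Delta_Q\subset\mathbb R^Q$, whose vertices we call *symbols*. This covers three kinds of encoder output:

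- A softmax-normalized embedding is a point of $\Delta_Q$.
- A quantized embedding is a symbol. Its prototype is then its entire class-conditional distribution.
- An embedding in $[0,1]^D$ counts as $D$ modalities with $Q=2$, through the map $x\mapsto(x,1-x)$.

The *prototype collection* $\mathcal V$ of a distribution of $(Z,Y)$ consists of
$$\pi_c=\Pr(Y=c),\qquad v_c^m=\mathbb E\big[Z^m\mathbf 1\{Y=c\}\big].$$
Thus $v_c^m/\pi_c$ is the usual class mean. A *head* $h$ predicts class $c$ on input $z$ with probability $h(c\mid z)$. Let $\mathcal P(\mathcal V)$ be the set of distributions with prototype collection $\mathcal V$. The *guaranteed accuracy* is
$$\mathrm{Acc}(\mathcal V)=\sup_h\ \inf_{P\in\mathcal P(\mathcal V)}\mathbb E_P\,h(Y\mid Z).$$

Let $\bar{\mathcal V}^T$ be the prototype collection of the empirical distribution of the stream $(z_t,y_t)_{t\le T}$, including unrecorded entries. The regret of heads $h_1,\dots,h_T$ is
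$$\mathrm{Reg}_T=\mathbb E\Big[T\,\mathrm{Acc}(\bar{\mathcal V}^T)-\sum_{t=1}^Th_t(y_t\mid z_t)\Big].$$

## IV. The Workflow with Modality Quantity and Quality Imbalance

Round $t$ has four steps.

1. **Server – Head Broadcast.** The server chooses $h_t$ from earlier uploads.
2. **Client – Data Arrival.** A sample $(z_t,y_t)$ arrives at some client. The head is scored on the complete sample, as it would be on a test set. The score is not revealed.
3. **Client – Upload.** Only a set $S_t\subseteq[M]$ of modalities is recorded. The client uploads $y_t$, $S_t$ and $(z_t^m)_{m\in S_t}$.
4. **Server – Update.** The server updates its state.

**Assumption 1.** The sets $S_t$ have a common law with $\Pr(m\in S_t)=\rho$ for every $m$, where $\rho>0$ is known. Each $S_t$ is independent of the past and of the current sample.

This models quantity imbalance. The joint law of the recorded modalities is unrestricted, so $S_t$ may always be a singleton.

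Quality imbalance needs no further assumption, because each sample may be chosen adversarially from the past. The noise may have any level and any dependence across sensors, clients may differ, and encoders may be trained concurrently. As in [1], the benchmark is evaluated on the degraded data.

The minimax regret $\mathrm{Reg}_T^*$ is the infimum over learners of the supremum of $\mathrm{Reg}_T$ over streams. These learners may use the uploads in any way.

## V. Theoretical Analysis

We first describe optimal heads through linear certificates and compress those certificates. We then bound the regret from above and below. Finally, we count the modalities that a certificate needs.

### A. Certificates and Their Compression

For $b\in\mathbb R^C$ and penalties $\psi_c^m\in\mathbb R_{\ge0}^Q$, define the scores
$$s_c(z)=b_c-\sum_m\langle\psi_c^m,z^m\rangle.$$
For $2\le r\le C$, call $(b,\psi)$ a *certificate of order $r$* if
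$$\sum_{c\in A}s_c(z)\le1\quad\text{for all }z\text{ and all }A\subseteq[C]\text{ with }|A|\le r.\tag{1}$$
The scores are affine, so it suffices to check inputs made of symbols. With $b(A)=\sum_{c\in A}b_c$, condition (1) is equivalent to
$$\sum_m\phi_m(A)\ge b(A)-1\quad(|A|\le r),\qquad \phi_m(A):=\min_{a\in[Q]}\sum_{c\in A}\psi_c^m(a).\tag{2}$$

The *value* of a certificate at $\mathcal V$ is $\sum_c\pi_cb_c-\sum_{m,c}\langle\psi_c^m,v_c^m\rangle$. It equals $\mathbb E_P\,s_Y(Z)$ for every $P\in\mathcal P(\mathcal V)$. Put $\delta_r=1/r$ for $r<C$, and $\delta_C=0$.

**Lemma 1.**

(i) *Every certificate of order $r$ yields a head with $h(c\mid z)\ge s_c(z)-\delta_r$ for all $c,z$.*

(ii) *$\mathrm{Acc}(\mathcal V)$ is the largest value of a certificate of order $C$. The maximum is attained with all entries of $b$ and $\psi$ in $[0,1]$.*

(iii) *For some $P\in\mathcal P(\mathcal V)$, no head has accuracy above $\mathrm{Acc}(\mathcal V)$.*

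*Proof.* See Appendix A. ∎

By (iii), no larger function of the prototypes can be promised by any learner. A certificate has $MCQ$ penalties, but their total weight need not grow with $M$.

**Lemma 2 (compression).** *Let $(b,\psi)$ be a certificate of order $r$ with $b\in[0,1]^C$, and let $q=\min\{r,Q\}$. There is a certificate $(b,\tilde\psi)$ of order $r$ with*
$$0\le\tilde\psi\le\psi,\qquad\|\tilde\psi\|_1\le Qq^2C^q.$$

*Proof.* See Appendix B. ∎

Since the penalties only decrease, compression loses no value.

### B. Regret Upper Bound

**Theorem 1.** *Let $2\le r\le C$, $q=\min\{r,Q\}$ and $W_r=Q\min\{MC,\,q^2C^q\}$. Under Assumption 1, Algorithm 1 satisfies, on every stream,*
$$\mathrm{Reg}_T\le\delta_rT+12\sqrt{\frac{T\,W_r\ln(3MCQ)}{\rho}}.$$

*Proof.* See Appendix C. ∎

With $r=C$ there is no linear term, whatever the noise. A smaller order gives up $1/r$ per round, but then about $C^r$ recordings per modality suffice, with only logarithmic dependence on $M$.

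### C. Lower Bound and Minimax Regret

In this subsection, fix $Q\ge2$ and $\alpha,\beta>0$. Let $C\to\infty$ with
$$M=C^{\beta+o(1)},\qquad\rho T=C^{\alpha+o(1)},$$
and put $\alpha^*=\min\{1+\beta,Q\}$. The law of $S_t$ may be any law that satisfies Assumption 1.

**Theorem 2.** *For every learner there is an i.i.d. stream, with population prototypes $\mathcal V$, such that*
$$\mathrm{Acc}(\mathcal V)-\frac1T\sum_t\mathbb E\,h_t(y_t\mid z_t)\ \ge\
\begin{cases}1/\max\{1,\lfloor\alpha\rfloor\}-o(1),&\alpha<\alpha^*,\\ C^{-(\alpha-\alpha^*)/2-o(1)},&\alpha>\alpha^*.\end{cases}$$

*Proof.* See Appendix D. ∎

The construction hides one independent parameter in each of many $r$-tuples of classes. Knowing these parameters reduces every input to at most $r-1$ candidate classes. Without them, a learner faces an arbitrarily long list. A geometric packing lets each modality carry almost $C$ of the parameters, which is how the bound reaches the threshold $MC$.

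**Theorem 3 (minimax regret).**
$$\frac{\mathrm{Reg}_T^*}{T}=
\begin{cases}\dfrac1{\max\{1,\lfloor\alpha\rfloor\}}+o(1),&\alpha<\alpha^*,\ \alpha\notin\{2,3,\dots\},\\[2ex] C^{-(\alpha-\alpha^*)/2+o(1)},&\alpha>\alpha^*.\end{cases}$$

*Proof.* By Lemma 1(ii), $\mathrm{Acc}$ is convex. Hence $\mathbb E\,\mathrm{Acc}(\bar{\mathcal V}^T)\ge\mathrm{Acc}(\mathcal V)$ on i.i.d. streams, and Theorem 2 gives both lower bounds. For the first upper bound, use $\mathrm{Reg}_T\le T$ if $\alpha<2$, and Theorem 1 with $r=\lfloor\alpha\rfloor<\alpha$ otherwise. For the second, use Theorem 1 with $r=C$. ∎

For example, take $Q=4$ and $M=C^3$. The limiting regret per round is $1$ below $C^2$ recordings per modality. It is $1/2$ between $C^2$ and $C^3$, then $1/3$ between $C^3$ and $C^4$, and zero beyond $C^4$. For means of bounded coordinates, where $Q=2$, it falls from $1$ to $0$ in a single step at $C\min\{M,C\}$.

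### D. The Number of Modalities Needed

Let $\mathcal V_S$ keep only the prototypes of the modalities in $S$, together with $\pi$.

**Theorem 4.**

(i) *For every $\mathcal V$ and $2\le r\le C$, some $S$ with $|S|\le\sum_{j=2}^r\binom Cj$ has $\mathrm{Acc}(\mathcal V_S)\ge\mathrm{Acc}(\mathcal V)-\delta_r$.*

(ii) *Fix $\epsilon\in(0,1)$, $r=\lceil1/\epsilon\rceil$ and $Q\ge r$. There are collections $\mathcal V$ for which $\mathrm{Acc}(\mathcal V_S)\ge\mathrm{Acc}(\mathcal V)-\epsilon$ forces $|S|=\Omega_\epsilon(C^r)$ as $C\to\infty$.*

*Proof.* See Appendix E. ∎

The worst-case number of modalities is thus $\Theta_\epsilon(C^{\lceil1/\epsilon\rceil})$. Taking $r=C$ shows that $2^C-C-1$ modalities always retain the full guarantee. For $C=2$, this recovers the single-source result of [14] for classification.

## VI. Certified Prototype Learning Algorithm

### A. Cumulative Prototype Construction

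Let $d=C+MCQ$. Index $\mathbb R^d$ by classes $c$ and triples $(m,c,a)$. Define $\ell_t\in[0,1]^d$ by
$$\ell_t(c)=\mathbf 1\{y_t=c\},\qquad\ell_t(m,c,a)=\mathbf 1\{y_t=c\}\,z_t^m(a).$$
The estimate $\hat\ell_t$ multiplies each entry $(m,c,a)$ by $\mathbf 1\{m\in S_t\}/\rho$ and keeps the class entries. The server stores $\hat L_t=\sum_{\tau\le t}\hat\ell_\tau$, which is $t$ times the importance-weighted cumulative prototype collection.

### B. Head Selection

Encode a certificate as $u=(\mathbf 1-b,\psi)$, so that $\langle u,\ell_t\rangle=1-s_{y_t}(z_t)$. Let $\mathcal K_r\subseteq[0,1]^d$ be the polytope of such encodings of order $r$. Set
$$R(u)=\sum_i\big(u_i\ln(du_i)-u_i+1/d\big),\qquad H=5W_r\ln(3MCQ),$$
$$\lambda=\min\Big\{1,\sqrt{H/(\rho T)}\Big\},\qquad\eta=\rho\lambda.$$

**Algorithm 1.** Start from $\hat L_0=0$. In round $t$:

1. Compute $u_t=\arg\min_{u\in\mathcal K_r}\{R(u)+\eta\langle u,\hat L_{t-1}\rangle\}$.
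2. Broadcast the head that gives class $c$ probability $(s_c(z)-\delta_r)_+$, using the scores of $u_t$, and spreads the remaining probability uniformly.
3. Receive the upload and set $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

By (2), $\mathcal K_r$ has a description with $O(MQC^r)$ variables and linear constraints. For fixed $r$, step 1 is therefore a convex program of polynomial size. This covers the whole staircase regime. For $r=C$, the description has size $O(MQ2^C)$.

## VII. Examples

**The best fixed classifier is unattainable.** Let two modalities be independent uniform bits, of which at most one is recorded. Let the label be their XOR in one stream and its complement in another. The uploads have the same law in both streams, and the two accuracies of any head sum to one. On one stream, every learner therefore loses $T/2$ to the perfect classifier. The guaranteed accuracy is $1/2$ in both.

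**The guarantee can far exceed every single modality.** Let the label be uniform on $\{0,1\}^M$, and let modality $m$ show bit $m$. Each modality alone has accuracy $2/C$, whereas $\mathrm{Acc}(\mathcal V)=1$.

**The nearest prototype does not attain the guarantee.** Take two balanced classes and five binary modalities. The first equals the label. The other four share one copy of the label that is flipped with probability $1/3$. Up to scale, the Euclidean nearest-prototype rule gives weight $1$ to the clean bit and $4/3$ to the noisy bit. Its accuracy is $2/3$, although $\mathrm{Acc}(\mathcal V)=1$.

## VIII. Conclusion

Cumulative prototypes are enough to learn, at the minimax rate, all the accuracy that prototypes can guarantee. That rate is a staircase followed by square-root decay, with the transition at $\min\{MC,C^Q\}$ recordings per modality.

The matching bounds are asymptotic in $C$ for fixed $Q$, and they do not resolve the transition points. Two further questions remain open: the corresponding rates for cross-entropy, and whether prototypes alone give the square-root rate in time polynomial in $C$.

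## Appendix A. Proof of Lemma 1

(i) Let $A=\{c:s_c(z)>\delta_r\}$. If $r<C$, then $|A|<r$, since otherwise $r$ of its members would violate (1). If $r=C$, then $|A|\le r$ trivially. In both cases (1) applies to $A$ and gives $\sum_c(s_c(z)-\delta_r)_+\le1$. These numbers can therefore be increased to a probability vector.

(ii), (iii) Let $\mathrm{Acc}_0$ be the value of the game when $P$ is restricted to inputs made of symbols. Such $P$ exist: take the modalities independent given the class. By (i), every certificate of order $C$ has value at most $\mathrm{Acc}(\mathcal V)\le\mathrm{Acc}_0$. The restricted game is bilinear on polytopes, so it has a saddle point $(h,P)$. It remains to find a certificate of value at least $\mathrm{Acc}_0$ with entries in $[0,1]$.

Fix $c$ with $\pi_c>0$. Minimize $\sum_xP_c(x)h(c\mid x)$ over nonnegative measures $P_c$ on $[Q]^M$ with marginals $v_c^m$. Linear programming duality gives vectors $f^m$ such that
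$$\sum_mf^m(x_m)\le h(c\mid x)\quad\text{for all }x,$$
and $\sum_m\langle f^m,v_c^m\rangle$ equals the minimum. Put
$$b_c=\sum_m\max f^m,\qquad\psi_c^m(a)=\min\{1,\max f^m-f^m(a)\}.$$
Evaluating the dual constraint at the maximizing symbols gives $b_c\le1$. The minimum is nonnegative and at most $\pi_cb_c$, so $b_c\ge0$.

If no penalty is truncated at $x$, then $s_c(x)=\sum_mf^m(x_m)$. Otherwise $s_c(x)\le0$. In both cases $s_c(x)\le h(c\mid x)$. For classes with $\pi_c=0$, take all entries zero. Then (1) holds with $r=C$.

Truncation can only raise the value, so the value is at least the sum of the minima, which is $\mathrm{Acc}_0$. This proves (ii), and the saddle distribution $P$ proves (iii). ∎

## Appendix B. Proof of Lemma 2

Let $\mathcal B$ be the family of nonempty sets of at most $q$ classes, so $|\mathcal B|\le C^q$. For each $B\in\mathcal B$, choose numbers $\kappa_m(B)\in[0,\phi_m(B)]$ with
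$$\sum_m\kappa_m(B)=\min\Big\{|B|,\sum_m\phi_m(B)\Big\}.$$
Call $B$ *full* if this sum is $|B|$. If $B$ is not full, then $\kappa_m(B)=\phi_m(B)$ for every $m$. Define
$$\tau_c^m=\sum_{B\in\mathcal B:\,c\in B}\kappa_m(B),\qquad\tilde\psi_c^m(a)=\min\{\psi_c^m(a),\tau_c^m\}.$$
Then $\|\tilde\psi\|_1\le Q\sum_{B\in\mathcal B}|B|^2\le Qq^2C^q$.

Let $\tilde\phi_m$ correspond to $\tilde\psi$. We verify (2) by induction on $|A|\le r$; the empty set is immediate. We use the following inequality for nonnegative numbers:
$$\sum_c\min\{x_c,w\}\ge\min\Big\{\sum_cx_c,\,w\Big\}.\tag{3}$$

*Case 1: $A$ contains a full set $B$.* For $c\in B$ we have $\tau_c^m\ge\kappa_m(B)$, so (3) gives $\tilde\phi_m(B)\ge\kappa_m(B)$. Also $\tilde\phi_m(A)\ge\tilde\phi_m(B)+\tilde\phi_m(A\setminus B)$. By induction,
$$\sum_m\tilde\phi_m(A)\ge|B|+b(A\setminus B)-1\ge b(A)-1.$$

*Case 2: $A$ contains no full set.* Fix $m$, a class $c\in A$ and a symbol $a$. Put $w=\min\{\psi_c^m(a),\phi_m(A)\}$. We claim that $\tau_c^m\ge w$.

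For each symbol $a'\ne a$, divide $[0,w)$ among the classes of $A$ so that class $c'$ owns length at most $\psi_{c'}^m(a')$. This is possible because $w\le\phi_m(A)$. For the symbol $a$, let $c$ own the whole interval, which respects the same bound.

Let $B(x)$ be the set of owners of a point $x$ over the $Q$ symbols. Then $c\in B(x)\subseteq A$ and $|B(x)|\le q$. Fix such a set $B$. For every symbol $a'$, all points with $B(x)=B$ are owned by members of $B$. Their total length is therefore at most $\sum_{c'\in B}\psi_{c'}^m(a')$. Minimizing over $a'$ bounds this length by $\phi_m(B)=\kappa_m(B)$. Summing over $B$ proves the claim.

Thus $\tilde\psi_c^m(a)\ge\min\{\psi_c^m(a),\phi_m(A)\}$ for all $c\in A$ and all $a$. By (3), $\tilde\phi_m(A)\ge\phi_m(A)$ for every $m$, and (2) follows. ∎

## Appendix C. Proof of Theorem 1

If $H>\rho T$, the bound exceeds $T$. We may therefore assume $\lambda=\sqrt{H/(\rho T)}$. Every entry of $\eta\hat\ell_t$ lies in $[0,\lambda]$. Given the past and the current sample, $\hat\ell_t$ has mean $\ell_t$.

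**Step 1: the regularized leader.** Put $F_t(u)=R(u)+\eta\langle u,\hat L_{t-1}\rangle$. The polytope $\mathcal K_r$ contains the all-ones vector, and $R$ has slope $-\infty$ at a zero coordinate. Hence all entries of $u_t$ are positive. First-order optimality gives, for $u\in\mathcal K_r$,
$$F_t(u)\ge F_t(u_t)+\sum_i\Big(u_i\ln\frac{u_i}{u_{t,i}}-u_i+u_{t,i}\Big).$$
Add $\eta\langle u,\hat\ell_t\rangle$ and minimize the right side over all $u\ge0$. Using $1-e^{-x}\ge x/(1+x)$, we obtain
$$\min_{\mathcal K_r}F_{t+1}-\min_{\mathcal K_r}F_t\ge\sum_iu_{t,i}\big(1-e^{-\eta\hat\ell_{t,i}}\big)\ge\frac{\eta}{1+\lambda}\langle u_t,\hat\ell_t\rangle.$$
Since $R\ge0$, summing gives, for every $u\in\mathcal K_r$,
$$\sum_t\langle u_t,\hat\ell_t\rangle\le(1+\lambda)\big(\langle u,\hat L_T\rangle+R(u)/\eta\big).\tag{4}$$

**Step 2: unrecorded entries.** Let $L_T=\sum_t\ell_t$ and $\xi=\max_i\big(\hat L_{T,i}-(1+\lambda)L_{T,i}\big)_+$. On $[0,\lambda]$ we have $e^x\le1+(1+\lambda)x$. Conditioning round by round therefore gives
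$$\mathbb E\exp\big(\eta(\hat L_{T,i}-(1+\lambda)L_{T,i})\big)\le1$$
for each $i$. Hence $\mathbb Ee^{\eta\xi}\le d+1$ and $\mathbb E\xi\le\ln(d+1)/\eta$.

**Step 3: the comparator.** Take an optimal certificate for $\bar{\mathcal V}^T$ from Lemma 1(ii). View it as a certificate of order $r$ and apply Lemma 2. Its encoding $u\in\mathcal K_r$ satisfies
$$\langle u,L_T\rangle\le T\big(1-\mathrm{Acc}(\bar{\mathcal V}^T)\big),\qquad\|u\|_1\le C+W_r\le2W_r.$$
Consequently $R(u)\le2W_r\ln d+1$ and $\langle u,\hat L_T\rangle\le(1+\lambda)\langle u,L_T\rangle+2W_r\xi$. Note that $4W_r\ln(d+1)+1\le H$. Taking expectations in (4) gives
$$\mathbb E\sum_t\langle u_t,\ell_t\rangle\le T\big(1-\mathbb E\,\mathrm{Acc}(\bar{\mathcal V}^T)\big)+3\lambda T+\frac{2H}{\rho\lambda}.$$
By Lemma 1(i), $h_t(y_t\mid z_t)\ge1-\langle u_t,\ell_t\rangle-\delta_r$. Therefore $\mathrm{Reg}_T\le\delta_rT+5\sqrt{HT/\rho}$, and $5\sqrt5<12$. ∎

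## Appendix D. Proof of Theorem 2

Fix integers $2\le r\le Q$ and $L\ge r$, and a number $0<\gamma<\min\{\beta,r-1\}$. Fix an integer $n$ with $\gamma(1+2/n)<\beta$. Constants below may depend on these parameters. Set $k=\lfloor C^{\gamma/(n(r-1))}\rfloor$.

### 1) A graph with many cliques

The $L$-tuples of points in $[k]^n$ have $O(k^{L^2})$ possible matrices of squared distances. Let $(D_{ij})$ be the most frequent one. Form a graph on $[L]\times[k]^n$ by joining $(i,x)$ and $(j,x')$ when $i\ne j$ and $\|x-x'\|^2=D_{ij}$. It has $\Omega(k^{nL-L^2})$ cliques of size $L$. Each $r$-clique lies in at most $k^{n(L-r)}$ of them.

Write an $r$-clique as $(i_1,x_1),\dots,(i_r,x_r)$ with $i_1<\dots<i_r$. Its *signature* consists of the index set $I=\{i_1,\dots,i_r\}$, the differences $a_s=x_s-x_1$, and the inner products $\langle x_1,a_s\rangle$, for $s\in[r]$. A *bundle* is the set of all $r$-cliques with one signature. There are $O(k^{(n+2)(r-1)})$ bundles, and they have two properties.

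**(P1)** Distinct cliques of a bundle are disjoint.

Indeed, one vertex and the differences determine the clique.

**(P2)** Let $B$ be an $r$-clique. Suppose that, for every $s$, its $s$-th vertex is the $s$-th vertex of some clique of a given bundle. Then $B$ belongs to that bundle.

To prove (P2), write the $s$-th point of $B$ as $w_s+a_s$, where $w_s$ is the first point of a clique of the bundle. The signature gives $\langle w_s-w_1,a_s\rangle=0$. Since $B$ is a clique,
$$\|a_s\|^2=D_{i_1i_s}=\|w_s+a_s-w_1\|^2=\|a_s\|^2+\|w_s-w_1\|^2.$$
Thus $w_s=w_1$ for all $s$, as required.

### 2) The stream

Let $G=\lfloor C/(Lk^n)\rfloor$, which is positive for large $C$. The classes in use are the pairs $(g,v)$ of a group $g\in[G]$ and a vertex $v$. For every group $g$ and $r$-clique $B$, draw a hidden index $J(g,B)\in[r]$ uniformly and independently. These indices stay fixed throughout the stream.

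To generate a sample, draw a uniform group $g$, a uniform $L$-clique $\Lambda$, and a uniform vertex $v\in\Lambda$. The label is $(g,v)$. The probability that a sample uses a specified group and that $\Lambda$ contains a specified $r$-clique is at most
$$\theta=O\big(k^{L^2-nr}/G\big)=O\big(C^{-1-\gamma+\gamma L^2/n}\big).\tag{5}$$

Fix $\varepsilon\in(0,1]$. There are three kinds of modalities, each showing a symbol. For each kind we also declare which classes a symbol *vetoes*.

- **Group modalities.** These $\lceil\log_2G\rceil$ modalities show the binary digits of $g$. A symbol vetoes every class whose digit it does not match.
- **Vertex modalities.** The modality of a vertex $w$ shows $1$ if $w\in\Lambda$, and $2$ otherwise. In every group, symbol $1$ vetoes the vertices other than $w$ that are not adjacent to $w$. Every other symbol vetoes $w$.
- **Bundle modalities.** Each bundle has $r$ modalities, called its copies. In copy $j$, symbol $s\le r$ vetoes the class $(g',\text{$s$-th vertex of }B)$ whenever $B$ is in the bundle and $J(g',B)=j$. Symbols above $r$ veto every class.

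It remains to say what the copies of a bundle show. Let $I$ be its index set, and let $B$ be the part of $\Lambda$ with indices in $I$.

- If $B$ is not in the bundle, (P2) gives a position $s$ at which the vertex of $B$ lies in no clique of the bundle. All copies show the least such $s$.
- If $B$ is in the bundle, copy $j$ shows $\sigma(j)$ for a fresh random permutation $\sigma$ of $[r]$. If $v\notin B$, this permutation is uniform. If $v$ is the $s$-th vertex of $B$, its density relative to the uniform law is
$$1-\varepsilon+\frac{\varepsilon r}{r-1}\mathbf 1\{\sigma(J(g,B))\ne s\}.\tag{6}$$

The construction uses $O(C^{\gamma(1+2/n)})\le M$ modalities for large $C$. Any remaining modalities are constant and veto nothing. Given $J$, the stream is i.i.d. Let $\mathcal V_J$ be its prototype collection.

### 3) The guaranteed accuracy

Consider any input made of symbols, whether or not the stream can produce it. The group modalities leave only one group unvetoed. The vertex modalities force the unvetoed vertices in that group to be pairwise adjacent. These vertices contain no $r$-clique $B$, because copy $J(g,B)$ of its bundle vetoes a member of $B$. Hence at most $r-1$ classes in use are unvetoed.

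Give each class in use the offset $b_c=1/(r-1)$, and give each veto the penalty $1/(r-1)$. Give unused classes score zero. This is a certificate of order $C$.

Group and vertex modalities never veto the true label. Neither does a bundle that does not contain its part of $\Lambda$. For the other bundles, (P1) shows that the true label is vetoed only if $v$ is the $s$-th vertex of $B$ and $\sigma(J(g,B))=s$. By (6), this has probability $(1-\varepsilon)/r$ for each $B$ containing $v$. Lemma 1(ii) now gives, for every $J$,
$$\mathrm{Acc}(\mathcal V_J)\ge\frac1{r-1}\qquad\text{if }\varepsilon=1,\tag{7}$$
$$\mathrm{Acc}(\mathcal V_J)\ge\frac{1-\varepsilon}r+\frac{\varepsilon}{r-1}\qquad\text{if }L=r.\tag{8}$$

Say that a round *exposes* $(g,B)$ if it uses group $g$, its clique contains $B$, and some copy of the bundle of $B$ is recorded. The uploads depend on $J(g,B)$ only through such rounds. Their expected number is at most $r\rho T\theta$.

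### 4) The case $\alpha<\alpha^*$

Take $r=\max\{2,\lfloor\alpha\rfloor+1\}\le Q$ and $\varepsilon=1$. Since $\alpha-1<\min\{\beta,r-1\}$, we can take $\gamma>\alpha-1$. For any fixed $L$, a large enough $n$ then gives $\rho T\theta\to0$ by (5).

Fix a round $t$, with group $g$ and clique $\Lambda$. With probability at least $1-\binom Lr r\rho T\theta=1-o(1)$, no pair $(g,B)$ with $B\subseteq\Lambda$ was exposed earlier. Condition on the groups and cliques up to round $t$ and on the earlier recorded sets, and suppose this event holds.

The indices $J(g,B)$ for $B\subseteq\Lambda$ are then uniform and independent of each other and of the past uploads. The average of (6) over $J(g,B)$ equals $1$, because exactly $r-1$ indices $j$ have $\sigma(j)\ne s$. The permutations of round $t$ are therefore independent and uniform, whatever the label. All other symbols are functions of $(g,\Lambda)$.

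It follows that $(h_t,z_t)$ is conditionally independent of $y_t$, which is uniform on $L$ classes. Averaged over $J$,
$$\mathbb E\,h_t(y_t\mid z_t)\le1/L+o(1),$$
uniformly in $t$. By (7), some $J$ gives an average gap of at least $1/(r-1)-1/L-o(1)$. Since $L$ is arbitrary and $r-1=\max\{1,\lfloor\alpha\rfloor\}$, the first bound follows.

### 5) The case $\alpha>\alpha^*$

Take $L=r=Q$, $N=\max\{1,r\rho T\theta\}$ and $\varepsilon=1/(r\sqrt{2N})$. Fix a round $t$ and condition on its pair $(g,B)$, where now $B=\Lambda$.

Give the learner, in addition to the uploads, the following information:

- the pair $(g,B)$ and all other hidden indices;
- all earlier groups and cliques;
- the full permutation of each earlier round that exposed $(g,B)$.

Let $P_j$ be the law of everything it knows when $J(g,B)=j$. Let $P_0$ be the law when the permutations for $(g,B)$ are uniform.

The density (6) has $\chi^2$-divergence $\varepsilon^2/(r-1)$ from the uniform law. The chain rule gives $\mathrm{KL}(P_j\|P_0)\le N\varepsilon^2$, and Pinsker's inequality gives $\mathrm{TV}(P_j,P_0)\le1/(2r)$. If $p$ is the posterior distribution of $J(g,B)$, then
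$$\mathbb E\min_jp_j=\frac1r\int\min_{j\in[r]}dP_j\ge\frac1r\Big(1-\sum_{j=1}^r\mathrm{TV}(P_j,P_0)\Big)\ge\frac1{2r}.$$

Now reveal the current permutation $\sigma$. By (6) and Bayes' rule, the label is the $s$-th vertex of $B$ with probability
$$\frac{1-\varepsilon}r+\frac{\varepsilon\,(1-p_{\sigma^{-1}(s)})}{r-1}.$$
No head has conditional accuracy above the largest of these numbers. Comparing with (8), the expected gap in every round is at least
$$\frac{\varepsilon\,\mathbb E\min_jp_j}{r-1}\ge\frac{\varepsilon}{2r^2}=\Omega(N^{-1/2}).$$
Some $J$ attains this bound on average over the rounds. By (5), $N\le C^{\alpha-1-\gamma+\gamma L^2/n+o(1)}$. We may take $\gamma$ arbitrarily close to $\min\{\beta,Q-1\}=\alpha^*-1$ and $n$ arbitrarily large. This proves the second bound. ∎

## Appendix E. Proof of Theorem 4

(i) Take an optimal certificate from Lemma 1(ii), with penalties $\psi$ and functions $\phi_m$. Over $b\in\mathbb R^C$ and $w\in\mathbb R_{\ge0}^M$, maximize the value of $(b,(w_m\psi^m)_m)$ subject to
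$$b(A)-\sum_mw_m\phi_m(A)\le1\qquad(1\le|A|\le r).$$
The original certificate is feasible. The singleton constraints bound every score by $1$, so the objective is bounded. Together with $w\ge0$, they also show that the feasible polyhedron contains no line. The maximum is therefore attained at a vertex.

At that vertex, at least $C+M$ constraints are tight. At most $\sum_{j=1}^r\binom Cj$ of them come from sets $A$, and the others have the form $w_m=0$. Hence the support $S$ of $w$ has size at most $\sum_{j=2}^r\binom Cj$. Lemma 1(i) gives a head that uses only $S$ and guarantees $\mathrm{Acc}(\mathcal V)-\delta_r$.

(ii) Fix $L\ge r$. Draw a uniform $L$-subset $\Lambda\subseteq[C]$ and a uniform label $Y\in\Lambda$. Introduce one modality for each $r$-subset $A$, and identify its first $r$ symbols with the members of $A$. It shows the least member of $A\setminus\Lambda$ if there is one, and the least member of $A\setminus\{Y\}$ otherwise. Let $\mathcal V$ be the resulting prototype collection.

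Let each of these symbols veto the class it names, and let unused symbols veto every class. On any input made of symbols, at most $r-1$ classes are unvetoed. The true label is never vetoed. As in Appendix D, $\mathrm{Acc}(\mathcal V)\ge1/(r-1)$.

Fix a set $S$ of modalities. The probability that $\Lambda$ contains some $A\in S$ is at most $|S|(L/C)^r$. Otherwise the modalities in $S$ are functions of $\Lambda$ alone. Thus
$$\mathrm{Acc}(\mathcal V_S)\le1/L+|S|(L/C)^r.$$
The number $\zeta=1/(r-1)-\epsilon$ is positive. With $L\ge2/\zeta$, the requirement $\mathrm{Acc}(\mathcal V_S)\ge\mathrm{Acc}(\mathcal V)-\epsilon$ forces $|S|\ge(\zeta/2)(C/L)^r$. ∎
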